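# Integrality Gaps of Polytopes Determined by Submodular Functions on r-Crossing Families

Claude

*Autonomous unpublished manuscript*

## Abstract

By a theorem of Fujishige, the polytope $B(f)$ of an integer-valued submodular function on a crossing family is an integral base polytope if it is nonempty. We determine, up to a constant factor, how much integrality survives when closure and submodularity are required only for pairs $X,Y\subseteq E$ with $|X\cap Y|>r$ and $|E-(X\cup Y)|>r$.

Let $r\ge1$ and $n\ge12r$. In the worst case over $|E|\le n$ and nonempty $B(f)$, the best integer vector with total $f(E)$ violates a constraint by $\Theta(\sqrt{rn})$. Thus the error jumps from $0$ to order $\sqrt n$ at $r=1$. The upper bound extends to minimum cost flows with no increase in cost. For fixed $r$, it is NP-hard to improve it by more than a constant factor, even when $B(f)$ contains an integer point.

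## 1. Introduction

Let $f$ be an integer-valued function on a family $\mathcal F$ of subsets of a finite set $E$, where $E\in\mathcal F$, and put

$$B(f)=\{x\in\mathbb R^E \mid x(X)\le f(X)\ (X\in\mathcal F),\ x(E)=f(E)\}.\tag{1.1}$$

As in [5], we speak of a polytope even if this set is unbounded. Fujishige [5] proved that a nonempty $B(f)$ is an integral base polytope when $f$ is submodular on a crossing family. His hypothesis imposes nothing on a pair $X,Y$ for which $X\cap Y$ or $E-(X\cup Y)$ is empty.

This paper determines how far that exemption can be widened. We exempt every pair for which one of these two sets has at most $r$ elements, and call the resulting families *$r$-crossing*. The loss of integrality is measured by

$$\operatorname{gap}(f)=\min_{\substack{z\in\mathbb Z^E\\ z(E)=f(E)}}\ \max_{X\in\mathcal F}\ \bigl(z(X)-f(X)\bigr).\tag{1.2}$$

Let $\Gamma(n,r)$ be the largest gap of an integer-valued submodular function on an $r$-crossing family with $|E|\le n$ and $B(f)\ne\emptyset$. Fujishige's theorem gives $\Gamma(n,0)=0$. Our main result is

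$$\frac{\sqrt{rn}}{42}\ \le\ \Gamma(n,r)\ \le\ \bigl\lceil2\sqrt{rn}\,\bigr\rceil\qquad(r\ge1,\ n\ge12r).\tag{1.3}$$

The lower bound holds even for a crossing submodular function on $2^E$ restricted to the sets with more than $r$ elements (Theorem 3.2). For fixed $r\ge1$, it is also NP-hard to distinguish gap $0$ from a gap of this order (Theorem 3.3).

The upper bound comes from a rounding theorem for the flows of Edmonds and Giles [2] and for independent flows, the two models related in [5]. The rounding preserves integer capacities and does not increase the cost (Theorem 5.1). For fixed $r$ it takes polynomial time, given a value oracle and a lattice description of the family (Theorem 5.3).

Frank and Tardos [4] made Fujishige's theorem algorithmic under the same hypothesis. The closest weakening of submodularity known to us is that of Mizutani [8], who exempts pairs with small symmetric difference and gives algorithms for minimization and linear optimization. Chierichetti, Dasgupta and Kumar [1] allow an additive error in the submodular inequality instead. We know of no earlier bound on (1.2) for $r\ge1$.

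Some structure is needed for a bound like (1.3). Linhares, Olver, Swamy and Zenklusen [7] showed that, for three matroids, additive violation $O(n^{1-\epsilon})$ cannot be achieved in polynomial time unless P = NP. Our rounding shares with theirs the idea of splitting the ground set whenever a constraint becomes tight. The new difficulty is that the tight sets cannot be made cross-free. We therefore maintain a tree representation, in the sense of [2], of nearby sets, and label its arcs by members of $\mathcal F$.

## 2. Definitions and Preliminaries

We write $x(X)=\sum_{e\in X}x(e)$. Floors and ceilings of vectors are taken coordinatewise.

Let $r\ge0$ be an integer. Sets $X,Y\subseteq E$ *$r$-cross* if

$$|X\cap Y|>r\quad\text{and}\quad|E-(X\cup Y)|>r.\tag{2.1}$$

A family $\mathcal F$ is *$r$-crossing* if it contains $X\cap Y$ and $X\cup Y$ whenever two members $X,Y$ $r$-cross. A function $f$ is *submodular* on this family if every such pair satisfies

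$$f(X)+f(Y)\ge f(X\cap Y)+f(X\cup Y).\tag{2.2}$$

Nested pairs satisfy these requirements trivially, so $r=0$ gives the usual crossing families and crossing submodular functions. The values $f(\emptyset)$ and $f(E)$ are never involved.

A *3CNF-5 formula* has three literals on distinct variables in every clause, and every variable occurs in exactly five clauses. We need the following result of Feige [3].

**Theorem 2.1:** For some constant $\eta>0$, it is NP-hard to distinguish satisfiable 3CNF-5 formulas from those in which every assignment falsifies at least an $\eta$ fraction of the clauses.

Let $G=(V,A)$ be a directed graph. For $\varphi\in\mathbb R^A$, let $\partial\varphi(v)$ be the outflow minus the inflow at $v$, and put

$$Q(\varphi)=\{\psi\in\mathbb R^A\mid \lfloor\varphi\rfloor\le\psi\le\lceil\varphi\rceil,\ \lfloor\partial\varphi\rfloor\le\partial\psi\le\lceil\partial\varphi\rceil\}.\tag{2.3}$$

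**Lemma 2.2:** Let $\mathcal P$ be a collection of disjoint subsets of $V$, and let $\beta(P)$ be an integer for each $P\in\mathcal P$. The polytope of all $\psi\in Q(\varphi)$ with $\partial\psi(P)=\beta(P)$ $(P\in\mathcal P)$ has only integer vertices.

(Proof) Add a vertex $s$, and for each $P$ a vertex $s_P$ and an arc $(s,s_P)$ carrying $\beta(P)$. For each $v\in V$, add an arc into $v$ carrying $\partial\psi(v)$. Its tail is $s_P$ if $v\in P$, and $s$ if $v$ lies in no member of $\mathcal P$. Our polytope is then a coordinate projection of a circulation polytope with integer bounds. Q.E.D.

## 3. Polytopes with Large Gaps

We first join submodular functions whose ground sets overlap only slightly. The construction resembles the rank function of a paving matroid.

**Lemma 3.1:** Let $r\ge1$, and let $L_1,\dots,L_m\subseteq E$ satisfy $|L_i\cap L_j|\le r$ for $i\ne j$. Let $\rho_i:2^{L_i}\to\{0,\dots,M\}$ be nondecreasing and submodular. Define

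$$g(X)=\begin{cases}\rho_i(X)&\text{if }|X|>r\text{ and }X\subseteq L_i,\\ M&\text{if }|X|>r\text{ and }X\text{ lies in no }L_i,\\ M-2M(r+1-|X|)&\text{if }|X|\le r.\end{cases}\tag{3.1}$$

Then $g$ satisfies (2.2) for all pairs of subsets of $E$.

(Proof) A set with more than $r$ elements lies in at most one $L_i$, so $g$ is well defined. It suffices to prove

$$g(S+a)+g(S+b)\ge g(S)+g(S+a+b)$$

for distinct $a,b\notin S$.

Suppose $|S|>r$. If $S+a+b\subseteq L_i$, use the submodularity of $\rho_i$. Otherwise one of $S+a$ and $S+b$, say $S+a$, lies in no $L_i$. Then $g(S+a)=g(S+a+b)=M$ and $g(S+b)\ge g(S)$.

If $|S|=r$, the left side is nonnegative and the right side is at most $-M+M$. If $|S|=r-1$, the left side is $-2M$ and the right side is at most $-3M+M$. For smaller $S$, equality holds. Q.E.D.

**Theorem 3.2:** Let $r\ge1$, let $q\ge2$ be even, and let $|E|=3rq^2$. There is an integer-valued crossing submodular function on $2^E$ whose restriction $f$ to the $r$-crossing family $\{X\mid |X|>r\}$ satisfies

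$$B(f)\ne\emptyset,\qquad\operatorname{gap}(f)\ge r(q-1)/6.\tag{3.2}$$

(Proof) Partition $E$ into $rq^2$ triangles, indexed by $(k,\alpha,\beta)\in\{1,\dots,r\}\times\mathbb Z_q\times\mathbb Z_q$. A *side* is a two-element subset of a triangle. Give the three sides of triangle $(k,\alpha,\beta)$ the colors

$$(1,\alpha),\qquad(2,\beta),\qquad(3,\alpha+\beta).$$

There are $3q$ colors, each consisting of $rq$ disjoint sides. Let $L_i$ be the union of the sides of color $i$. Two colors occur together in at most $r$ triangles, and in each of these their sides share one element. Hence $|L_i\cap L_j|\le r$.

Let $\rho_i(X)$ be the number of sides of color $i$ that meet $X$. Apply Lemma 3.1 with $M=|E|$, and then reset $g(\emptyset)=0$ and $g(E)=|E|/2$. The result is crossing submodular. Let $f$ be its restriction. The constant vector $1/2$ belongs to $B(f)$.

Let $z\in\mathbb Z^E$ have total $|E|/2$, and put $d(C)=z(C)-1$ for each side $C$. These numbers sum to zero. Their sum over the sides of any one triangle is odd, so $\sum_C|d(C)|\ge rq^2$. Let $p_i$ and $-m_i$ be the sums of the positive and of the negative values in color $i$. Then

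$$\sum_ip_i=\sum_im_i\ge rq^2/2.\tag{3.3}$$

Choose all sides of color $i$ with $d(C)>0$. If their number $j$ is less than $r$, also choose the $r-j$ remaining sides of this color with the largest values. The values of these additional sides sum to at least

$$-\frac{r-j}{rq-j}\,m_i\ge-\frac{m_i}q.$$

The union $X_i$ of the chosen sides lies in $L_i$ and has at least $2r>r$ elements. Therefore $z(X_i)-f(X_i)\ge p_i-m_i/q$. By (3.3), the average of this bound over the colors is at least

$$\frac1{3q}\Bigl(1-\frac1q\Bigr)\frac{rq^2}2=\frac{r(q-1)}6.$$

Q.E.D.

For $n\ge12r$, take the largest even $q$ with $3rq^2\le n$. Then

$$\sqrt{rn}<\sqrt3\,r(q+2)\le4\sqrt3\,r(q-1).$$

Since $24\sqrt3<42$, this proves the lower bound in (1.3).

For the next theorem we need functions with short descriptions. Suppose we are given colored *blocks* $C\subseteq E$ with integer capacities $b(C)$. Blocks of one color are disjoint, and the unions $L_i$ of the color classes pairwise share at most $r$ elements. Let $\mathcal F$ consist of $E$ and all unions of blocks of a single color. On such a union, let $f$ be the sum of the capacities, and prescribe $f(E)$ separately.

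When these rules are unambiguous, we call $f$ a *block function*. Two members that $r$-cross have the same color. Hence $\mathcal F$ is $r$-crossing, and (2.2) holds with equality.

**Theorem 3.3:** There is an absolute constant $\kappa>0$ such that, for every fixed $r\ge1$, it is NP-hard to distinguish block functions with

$$\operatorname{gap}(f)=0\qquad\text{from those with}\qquad\operatorname{gap}(f)\ge\kappa\sqrt{r|E|}.\tag{3.4}$$

This holds even if $B(f)$ is known to contain the constant vector $1/2$.

(Proof) Take a 3CNF-5 formula with $N$ variables and $5N/3$ clauses. For each variable, form a cycle of ten elements, named alternately *true* and *false*. Each edge of the cycle is a block of capacity $1$.

For each clause, form a block of capacity $2$ with one element for each literal. This element lies on the cycle of the literal's variable, and its name is the value that falsifies the literal. Since every variable occurs five times, the clause blocks can be chosen disjoint.

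There are at most $12N$ blocks. Two blocks share at most one element, and their intersection graph has maximum degree at most $6$. We color this graph properly so that each pair of colors appears on at most one edge. Such colorings are called harmonious, and the following greedy argument is standard (see [6]).

Put $s=\lceil\sqrt N\rceil$. When coloring a block $C$, avoid:

- the at most $36$ colors already used within distance two of $C$;
- the at most $12s$ colors already used $s$ times;
- the at most $36s$ colors that already appear on an edge together with the color of a neighbor of $C$.

Thus $48s+37\le170\sqrt N$ colors suffice, and the unions of two color classes share at most one element.

Take $r$ disjoint copies of this system, with the same colors, so that $|E|=10rN$. Put $f(E)=5rN$. The definition of $f$ is unambiguous, because no block lies in the union of another color class. The constant vector $1/2$ belongs to $B(f)$.

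Given a satisfying assignment, put $z=1$ on the elements named by the assigned values and $z=0$ elsewhere. This is an integer point of $B(f)$.

Now suppose that every assignment falsifies an $\eta$ fraction of the clauses, and let $z\in\mathbb Z^E$ have total $5rN$. Let $p_1$ and $p_2$ be the sums of the positive values of $z(C)-b(C)$ over the edge blocks and the clause blocks, respectively. The values on all edge blocks sum to zero. Hence at most $2p_1$ cycles contain an edge with $z(C)\ne1$. Call these cycles *bad*. They meet at most $10p_1$ clause blocks.

On any other cycle, $z$ alternates between two integers with sum $1$. Assign to its variable the name of the elements with $z\ge1$. Assign the variables of bad cycles arbitrarily. A falsified clause meeting no bad cycle has $z(C)\ge3$. Counting falsified clauses in all $r$ copies gives

$$5\eta rN/3\le10p_1+p_2.$$

So $p_1+p_2\ge\eta rN/6$. In some color, the union of the overfull blocks is therefore violated by at least $\eta r\sqrt N/1020$. Theorem 2.1 gives the assertion with $\kappa=\eta/(1020\sqrt{10})$. Q.E.D.

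One could also exempt the pairs for which $X-Y$ or $Y-X$ has at most $r$ elements. The next example shows that the upper bound in (1.3) would then fail for growing $r$. It perturbs a strictly submodular function, as in [8, Example 1.2].

**Proposition 3.4:** Let $r$ be odd and $|E|=n=(r+1)^2/2$. There is an integer-valued $f$ on $2^E$ that satisfies (2.2) whenever $|X-Y|>r$ and $|Y-X|>r$, and for which $B(f)\ne\emptyset$ and $\operatorname{gap}(f)>n/8-1$.

(Proof) Put $h(X)=|X|/2+|X||E-X|/(2n)$ and $f=\lceil h\rceil$. For the pairs in question,

$$h(X)+h(Y)-h(X\cap Y)-h(X\cup Y)=|X-Y||Y-X|/n\ge2.$$

Thus $f$ satisfies (2.2). The constant vector $1/2$ belongs to $B(f)$.

Let $z$ be an integer vector with total $n/2$, and let $X$ index its $n/2$ largest coordinates. Either $z\ge1$ on $X$, or $z\le0$ on $E-X$. In both cases $z(X)\ge n/2$, whereas $f(X)<3n/8+1$. Q.E.D.

## 4. From r-Crossing Families to Labelled Trees

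Throughout this section, $r\ge1$, $|E|=n$, and $f$ is an integer-valued submodular function on an $r$-crossing family $\mathcal F$. Fix an integer $c>3r$ and a vector $x\in[0,1]^E$ such that

$$x(E)\in\mathbb Z,\qquad x(Y)\le f(Y)\quad(Y\in\mathcal F).\tag{4.1}$$

In particular $f\ge0$. The letters $z,z',z''$ denote vectors in $[0,1]^E$ with total $x(E)$.

For $X\subseteq E$ and $Y\in\mathcal F$, define the *excess*

$$\varepsilon_z(X,Y)=z(X)-|X-Y|-f(Y)-c.\tag{4.2}$$

Note that

$$z(X)-|X-Y|\le z(X\cap Y)\le z(Y).\tag{4.3}$$

Thus $\varepsilon_z(X,Y)\le0$ is a weakened form of the constraint $z(Y)\le f(Y)+c$, written in terms of $z(X)$.

**Lemma 4.1:**

(i) If $\varepsilon_z(X,Y)\ge0$, then $z(X)-x(X)\ge c$, $|Y|\ge c$ and $|E-Y|\ge c$.

(ii) If $Y,Y'\in\mathcal F$ $r$-cross, then for all $X,X'\subseteq E$,

$$\varepsilon_z(X,Y)+\varepsilon_z(X',Y')\le\varepsilon_z(X\cap X',Y\cap Y')+\varepsilon_z(X\cup X',Y\cup Y').\tag{4.4}$$

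(Proof) By (4.1) and (4.3), $\varepsilon_x(X,Y)\le-c$. This gives the first assertion of (i). Also $z(Y)-x(Y)\ge z(Y)-f(Y)\ge c$. The vector $z-x$ has total zero and entries in $[-1,1]$, so the other two assertions follow.

For (ii), the function $(\xi,\zeta)\mapsto\xi(1-\zeta)$ is submodular on $\{0,1\}^2$. Hence $|X-Y|$ is submodular in the pair $(X,Y)$. Combine this with (2.2). Q.E.D.

Let $T$ be a tree with node set $W$ and arbitrarily oriented arcs. For an arc $a$, let $W_a$ be the node set of the component of $T-a$ containing the tail of $a$.

Attach to the nodes disjoint, possibly empty *cells* $P_v$ with union $E$. Write

$$P(S)=\bigcup_{v\in S}P_v,\qquad X_a=P(W_a).$$

We call $T$ a *labelled tree* if every arc also carries a label $Y_a\in\mathcal F$, and

$$W_a\subseteq W_b\quad\Longrightarrow\quad Y_a\subseteq Y_b.\tag{4.5}$$

The excess of an arc $a$ is $\varepsilon_z(X_a,Y_a)$.

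Contracting an arc and merging its two end cells gives another labelled tree. The pairs $(X_a,Y_a)$ of the remaining arcs do not change. An *expansion* of $T$ is a labelled tree with one *new arc* whose contraction gives $T$. Its excess is the excess of the new arc.

Explicitly, a *branch* at a node $v$ is a component of $T-v$ together with the arc joining it to $v$. An expansion at $v$ splits $P_v$ into a tail cell and a head cell. It attaches each branch either to the tail of the new arc (an *inner* branch) or to its head (an *outer* branch). For the new label $Y$, condition (4.5) says:

$$\begin{aligned}Y_a&\subseteq Y&&\text{if $a$ is in an inner branch and points toward $v$,}\\ Y&\subseteq Y_a&&\text{if $a$ is in an outer branch and points away from $v$.}\end{aligned}\tag{4.6}$$

The expansion is *natural* if its tail cell is $P_v\cap Y$. Redistributing the two new cells makes any expansion natural, and by (4.2) this does not decrease its excess.

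We call $(T,z)$ *admissible* if the following conditions hold.

(A1) For every arc $a$, the cell at its tail is contained in $Y_a$, and the cell at its head is disjoint from $Y_a$.

(A2) Every arc has excess zero.

(A3) Every expansion has excess at most zero.

The one-node tree is admissible with $z=x$, since $\varepsilon_x\le-c$.

We shall use the following *symmetry*. Replace $x,z$ by $\mathbf1-x,\mathbf1-z$, complement the members of $\mathcal F$, reverse all arcs, and replace $f$ by

$$\bar f(E-Y)=f(Y)+|E-Y|-x(E).\tag{4.7}$$

The new excess of $(E-X,E-Y)$ equals the old excess of $(X,Y)$. The assumptions of this section and admissibility are preserved.

**Lemma 4.2:** Let $(T,z)$ be admissible. Then every $z(P_v)$ is an integer.

Suppose further that $z'$ has the same cell sums as $z$, and that $(T,z')$ is not admissible. Then $T$ is admissible on a closed initial part $[z,z'']$ of the segment $[z,z']$, and nowhere else on the segment. Moreover, $(T',z'')$ is admissible for some expansion $T'$ with more nonempty cells than $T$.

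(Proof) By (A2), each $z(X_a)$ is an integer, and hence so is each $z(E-X_a)$. The complement of a cell is a disjoint union of such sets. This proves the first assertion.

Conditions (A1) and (A2) hold along the whole segment. Condition (A3) is equivalent to finitely many linear inequalities, one for each natural expansion. So $z''$ exists, and some natural expansion $T'$, with new arc $b$, has excess zero at $z''$ and positive excess at $z'$. In particular $z''(X_b)\ne z'(X_b)$. Thus $X_b$ is not a union of cells of $T$, and both new cells are nonempty.

The pair $(T',z'')$ satisfies (A2). It satisfies (A1) because the expansion is natural and the end cells of old arcs can only shrink. Finally, take any expansion of $T'$. Contracting $b$ turns it into an expansion of $T$ with the same excess. This proves (A3). Q.E.D.

The labels need not be cross-free, but they are close to it in the following sense.

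**Lemma 4.3:** Let $(T,z)$ be admissible, and let $a,b$ be arcs.

(i) If $W_a\cap W_b=\emptyset$, then $|Y_a\cap Y_b|\le r$.

(ii) If $W_a\cup W_b=W$, then $|E-(Y_a\cup Y_b)|\le r$.

(Proof) By symmetry it suffices to prove (i). The arcs $a,b$ point toward each other. The path through them therefore has consecutive arcs $a',b'$ with a common head and with $W_a\subseteq W_{a'}$ and $W_b\subseteq W_{b'}$. By (4.5), we may assume that $a$ and $b$ themselves have a common head $v$.

The sets $X_a,X_b$ are disjoint. By (A2) and (4.1),

$$x(E)=z(E)\ge z(X_a)+z(X_b)\ge f(Y_a)+f(Y_b)+2c\ge x(Y_a\cup Y_b)+2c.$$

Hence $|E-(Y_a\cup Y_b)|\ge2c>r$. If also $|Y_a\cap Y_b|>r$, then (4.4) gives

$$0\le\varepsilon_z(\emptyset,Y_a\cap Y_b)+\varepsilon_z(X_a\cup X_b,Y_a\cup Y_b).\tag{4.8}$$

The first term is at most $-c$.

Expand $T$ at $v$ with an empty tail cell, label $Y_a\cup Y_b$, and exactly the branches of $a$ and $b$ inner. Condition (4.6) follows from (4.5) for $T$. By (A3), the second term of (4.8) is at most zero. This is a contradiction. Q.E.D.

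Admissibility controls only the constraints that fit into the tree. The next theorem bounds the violation of all the others.

**Theorem 4.4:** If $(T,z)$ is admissible, then

$$z(U)\le f(U)+c+\frac{rn}c\qquad(U\in\mathcal F).\tag{4.9}$$

(Proof) Fix $U\in\mathcal F$.

*Step 1: uncrossing $U$ with the labels.* For the node set $S$ of a subtree, put

$$X_S=(U\cap P(S))\cup\bigcup\{X_a\mid a\text{ enters }S\}.$$

A *piece* is a pair $(S,Z)$ with $Z\in\mathcal F$ such that

$$Y_a\subseteq Z\ \text{ if $a$ enters $S$},\qquad Z\subseteq Y_a\ \text{ if $a$ leaves $S$}.\tag{4.10}$$

Its excess is $\varepsilon_z(X_S,Z)$. We start with the single piece $(W,U)$, whose excess is $z(U)-f(U)-c$.

Suppose an arc $b$ has both ends in $S$ and $Y_b$ $r$-crosses $Z$. Replace $(S,Z)$ by

$$(S\cap W_b,\ Z\cap Y_b)\qquad\text{and}\qquad(S-W_b,\ Z\cup Y_b).$$

An arc $a$ entering $S\cap W_b$ has $W_a\subseteq W_b$, and an arc $a$ leaving $S-W_b$ has $W_b\subseteq W_a$. So both pairs are pieces by (4.5). Furthermore,

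$$X_{S\cap W_b}=X_S\cap X_b,\qquad X_{S-W_b}=X_S\cup X_b.$$

By (4.4) and (A2), the total excess does not decrease.

The node sets of the pieces partition $W$, so the process terminates. For the final pieces,

$$z(U)-f(U)-c\le\sum_{(S,Z)}\varepsilon_z(X_S,Z).\tag{4.11}$$

*Step 2: the structure of a final piece.* Let $(S,Z)$ be a final piece with positive excess. By Lemma 4.1, $|Z|\ge c$ and $|E-Z|\ge c$.

Call an arc $a$ inside $S$ *light* if $|Z\cap Y_a|\le r$, and *heavy* otherwise. Since the process has stopped, a heavy arc satisfies $|E-(Z\cup Y_a)|\le r$.

Reverse the heavy arcs temporarily, and choose a sink $v$ of the resulting tree on $S$. In the original orientation, every arc at $v$ inside $S$ is either light and enters $v$, or heavy and leaves $v$. Let $d$ be the number of these arcs. They lead to the $d$ components of $S-v$, which we call light or heavy accordingly.

Let $R$ be a light component, joined to $v$ by the arc $a$. We claim:

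(a) No arc of $T$ enters $R$.

(b) Every arc inside $R$ points toward $v$.

(c) $|P(R)\cap Z|\le r$.

(d) $|P(R)|\ge c$.

An arc $b$ entering $R$ would enter $S$ and satisfy $W_b\subseteq W_a$. Then $Y_b\subseteq Z\cap Y_a$, so $|Y_b|\le r$. This contradicts (A2) and Lemma 4.1(i), and proves (a).

Suppose an arc $b$ inside $R$ points away from $v$. Then $W_a\cup W_b=W$, and Lemma 4.3 gives

$$|Z-Y_b|\le|Z\cap Y_a|+|E-(Y_a\cup Y_b)|\le2r.$$

Since $|Z|\ge c$ and $|E-Y_b|\ge c$, both $Z\cap Y_b$ and $E-(Z\cup Y_b)$ have at least $c-2r>r$ elements. The piece would then not be final. This proves (b).

By (b), each node $u\in R$ is the tail of the first arc $b$ on its path to $v$, and $W_b\subseteq W_a$. Conditions (A1) and (4.5) give $P_u\subseteq Y_b\subseteq Y_a$. Thus $P(R)\subseteq Y_a$, which proves (c).

By (a), $E-P(R)$ is the disjoint union of the sets $E-X_b$ over the arcs $b$ leaving $R$. The arc $a$ is one of them. Since $z-x$ has total zero, Lemma 4.1(i) yields

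$$(z-x)(P(R))=\sum_{b\text{ leaves }R}(z-x)(X_b)\ge c.$$

This proves (d).

The symmetric argument applies to a heavy component $R$. No arc leaves $R$, all arcs inside $R$ point away from $v$, $|P(R)-Z|\le r$, and $|P(R)|\ge c$.

*Step 3: comparison with an expansion.* Expand $T$ at $v$ with label $Z$ and tail cell $U\cap P_v$. The inner branches are those of the heavy arcs at $v$ and of the arcs entering $S$ at $v$. The outer branches are those of the light arcs at $v$ and of the arcs leaving $S$ at $v$.

We verify (4.6). Let $b$ lie in an outer branch and point away from $v$. By (b), it does not have both ends in $S$. Let $b'$ be the arc at which the path from $v$ through $b$ exits $S$. By (a), or by the choice of branches if $b'$ is incident with $v$, the arc $b'$ is directed out of $S$. Thus $W_{b'}\subseteq W_b$, and

$$Z\subseteq Y_{b'}\subseteq Y_b$$

by (4.10) and (4.5). The condition for inner branches is symmetric.

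Let $X'$ be the union of the cells on the tail side of the new arc. By (a) and its symmetric form, $X'$ is obtained from $X_S$ by removing $P(R)$ for each light component and adding $P(R)$ for each heavy component.

By (4.2), removing an element lowers the excess by at most $1$, and does not lower it if the element is outside $Z$. Adding an element lowers the excess by at most $1$, and does not lower it if the element is in $Z$. By (c), its symmetric form, and (A3),

$$\varepsilon_z(X_S,Z)\le\varepsilon_z(X',Z)+rd\le rd.\tag{4.12}$$

*Step 4: counting.* Take the sets $P(R)$ over all components $R$ of all final pieces with positive excess. They are pairwise disjoint, and each has at least $c$ elements. The numbers $d$ therefore sum to at most $n/c$. Now (4.11) and (4.12) give (4.9). Q.E.D.

## 5. Rounding of Edmonds–Giles Flows and Independent Flows

Let $G=(V,A)$ be a directed graph with costs $\gamma\in\mathbb R^A$, and let $r\ge1$. Let $E_1,\dots,E_k$ be disjoint subsets of $V$. For each $i$, let $f_i$ be an integer-valued submodular function on an $r$-crossing family $\mathcal F_i$ of subsets of $E_i$, with $E_i\in\mathcal F_i$.

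**Theorem 5.1:** Suppose $\varphi\in\mathbb R^A$ satisfies $\partial\varphi|_{E_i}\in B(f_i)$ for all $i$. Then there is an integer $\psi\in Q(\varphi)$ with $\gamma\cdot\psi\le\gamma\cdot\varphi$ such that, for all $i$,

$$\partial\psi(E_i)=f_i(E_i),\qquad\partial\psi(X)\le f_i(X)+\Bigl\lceil2\sqrt{r|E_i|}\Bigr\rceil\quad(X\in\mathcal F_i).\tag{5.1}$$

(Proof) Put $n_i=|E_i|$. For $\psi\in Q(\varphi)$, let $z_i(\psi)\in[0,1]^{E_i}$ be the restriction of $\partial\psi-\lfloor\partial\varphi\rfloor$ to $E_i$. We keep the equations in (5.1) throughout.

If $n_i\le9r$, we treat $E_i$ as a single cell that is never split. For every $X\subseteq E_i$ we then have

$$(\partial\psi-\partial\varphi)(X)\le\min\{|X|,|E_i-X|\}\le n_i/2\le2\sqrt{rn_i},$$

so (5.1) holds automatically.

For every other $i$, apply Section 4 to the function $f_i(X)-\lfloor\partial\varphi\rfloor(X)$, with

$$x=z_i(\varphi),\qquad c=c_i=\lceil\sqrt{rn_i}\rceil>3r.$$

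We maintain a vector $\psi\in Q(\varphi)$ of cost at most $\gamma\cdot\varphi$, and admissible pairs $(T_i,z_i(\psi))$. Initially $\psi=\varphi$ and each tree has one node.

By Lemma 4.2, $\partial\psi$ has an integer sum on every cell. By Lemma 2.2, there is an integer $\psi'\in Q(\varphi)$ with the same cell sums and no greater cost. If all pairs $(T_i,z_i(\psi'))$ are admissible, replace $\psi$ by $\psi'$ and stop.

Otherwise, move $\psi$ toward $\psi'$ as far as all pairs remain admissible. The cost does not increase. By Lemma 4.2, one tree can now be expanded so that it stays admissible and has more nonempty cells. This can happen at most $|V|$ times.

At termination, Theorem 4.4 bounds the violation of each constraint by

$$c_i+rn_i/c_i<2\sqrt{rn_i}+1.$$

The violation is an integer, so (5.1) follows. Q.E.D.

Membership in $Q(\varphi)$ preserves all integer arc bounds and all conservation equations satisfied by $\varphi$. The case $k=1$, $E_1=V$ is the Edmonds–Giles problem with an $r$-crossing family.

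For independent flows of a given integer value, take $E_1$ and $E_2$ to be the disjoint entrance and exit sets. The change of sign at the exits causes no difficulty. Given $f$, define

$$f^-(E-X)=f(X)-f(E)\quad(\emptyset\ne X\in\mathcal F),\qquad f^-(E)=-f(E).\tag{5.2}$$

This is again submodular on an $r$-crossing family. If $z(E)=f(E)$, then $-z$ violates the constraint of $f^-$ at $E-X$ by exactly $z(X)-f(X)$.

**Corollary 5.2:** Let $r\ge1$ and $|E|=n$. Let $f_1,f_2$ be integer-valued submodular functions on $r$-crossing families containing $E$. For every $x\in B(f_1)\cap B(f_2)$ and $\gamma\in\mathbb R^E$, there is an integer vector $z$ with

$$\lfloor x\rfloor\le z\le\lceil x\rceil,\qquad z(E)=x(E),\qquad\gamma\cdot z\le\gamma\cdot x$$

that violates no constraint of $f_1$ or $f_2$ by more than $\lceil2\sqrt{rn}\rceil$.

(Proof) Take two copies $E_1,E_2$ of $E$. Join the first copy of each element $e$ to the second by an arc with flow $x(e)$ and cost $\gamma(e)$. Apply Theorem 5.1 to $f_1$ and $f_2^-$. Q.E.D.

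Taking $f_1=f_2$ completes the proof of (1.3).

We finally consider the running time. For disjoint sets $I,J$ with $r+1$ elements each, put

$$\mathcal F_{IJ}=\{Y\in\mathcal F\mid I\subseteq Y\subseteq E-J\}.$$

Its members pairwise $r$-cross, so it is empty or a distributive lattice. A *lattice description* of $\mathcal F$ lists the nonempty $\mathcal F_{IJ}$. For each, it gives the least member, the greatest member, and all valid implications $e\in Y\Rightarrow e'\in Y$. For $r=0$ this is the usual way of presenting a crossing family. A submodular function on a lattice presented in this way can be minimized in polynomial time with a value oracle [9].

**Theorem 5.3:** For fixed $r$, the vector $\psi$ of Theorem 5.1 can be found in polynomial time, given rational $\varphi$ and $\gamma$, value oracles for the $f_i$, and lattice descriptions of the $\mathcal F_i$.

(Proof) Each $\psi'$ in the proof of Theorem 5.1 is obtained from a minimum cost circulation. It remains to implement Lemma 4.2 and to bound the size of the numbers. We use the notation of Section 4.

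By Lemma 4.1(i), an expansion with nonnegative excess has its label in some $\mathcal F_{IJ}$. Fix $I,J$ and a node $v$. An expansion is then a triple consisting of the set of inner branches, the tail cell and the label. Conditions (4.6) are implications of the forms

$$\text{branch is inner}\Rightarrow e\in Y,\qquad e\in Y\Rightarrow\text{branch is inner}.$$

The triples therefore form an explicitly presented distributive lattice. The excess is supermodular on it by (4.4). Trying all $v,I,J$, we can test (A3) in polynomial time, and find an expansion of maximum excess if it fails.

Along $z+\theta(z'-z)$, each excess is an affine function of $\theta$ that is nonpositive at $0$. Start at $\theta=1$. While the maximum excess is positive, replace $\theta$ by the root of a maximizing function.

Let $\ell_j$ be the function chosen at $\theta_j$. The difference $\ell_{j+1}-\ell_j$ is positive at $\theta_{j+1}$ and nonpositive at $\theta_j>\theta_{j+1}$. Hence $\ell_{j+1}(1)<\ell_j(1)$ whenever $\theta_j<1$. Since $z'$ is integer, every $\ell_j(1)$ is an integer between $1$ and $n$. The search thus reaches $z''$ in $O(n)$ steps. The last expansion chosen, made natural, serves as $T'$.

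Suppose the current $\psi$ has common denominator $D$, and let $(X,Y)$ belong to the new arc. The next flow is

$$\psi'+\frac{\varepsilon_{z'}(X,Y)}{(z'-z)(X)}\,(\psi-\psi').$$

It has the common denominator $D\,(z'-z)(X)$, a positive integer at most $nD$. There are at most $|V|$ expansions, so all numbers have polynomial length. Q.E.D.

For fixed $r$, the values and a lattice description of a block function are computable in polynomial time. Theorems 3.3 and 5.3 therefore apply to the same inputs. Unless P = NP, the guarantee $\lceil2\sqrt{rn}\rceil$ is optimal up to an absolute constant factor among polynomial-time algorithms, even on instances that have an exactly feasible integer point.

## References

[1] F. Chierichetti, A. Dasgupta and R. Kumar: On additive approximate submodularity. arXiv:2010.02912 (2020).

[2] J. Edmonds and R. Giles: A min-max relation for submodular functions on graphs. Annals of Discrete Mathematics, Vol. 1 (1977), pp. 185–204.

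[3] U. Feige: A threshold of ln n for approximating set cover. Journal of the ACM, Vol. 45 (1998), pp. 634–652.

[4] A. Frank and É. Tardos: Generalized polymatroids and submodular flows. Mathematical Programming, Vol. 42 (1988), pp. 489–563.

[5] S. Fujishige: Structures of polytopes determined by submodular functions on crossing families. Report No. 121 (81-22), Institute of Socio-Economic Planning, University of Tsukuba (1981). Journal version: Mathematical Programming, Vol. 29 (1984), pp. 125–141.

[6] S.-M. Lee and J. Mitchem: An upper bound for the harmonious chromatic number of a graph. Journal of Graph Theory, Vol. 11 (1987), pp. 565–567.

[7] A. Linhares, N. Olver, C. Swamy and R. Zenklusen: Approximate multi-matroid intersection via iterative refinement. Mathematical Programming, Vol. 183 (2020), pp. 397–418.

[8] R. Mizutani: A polynomial algorithm for minimizing k-distant submodular functions. arXiv:2407.05127 (2024).

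[9] A. Schrijver: A combinatorial algorithm minimizing submodular functions in strongly polynomial time. Journal of Combinatorial Theory, Series B, Vol. 80 (2000), pp. 346–355.
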